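\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Examples}

\title[Multiplier rules in a quasi-Banach space]{Multiplier rules for Dini-derivatives with an equality constraint in a quasi-Banach space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bachir and Lyu proved a multiplier rule for modified Dini-derivatives in any topological vector space for inequality constraints, and in Banach spaces when there is also an equality constraint whose differential has a complemented kernel. We study how far the second rule extends to quasi-Banach spaces. The objective and the inequality constraints are Lipschitz, and the differential of the equality constraint is continuous and onto at the solution. With no assumption on the kernel, the rule holds for all such constraints with values in $W$ if and only if some quotient of $W$ by a finite-dimensional subspace is locally convex. With a complemented kernel, and for $W$ separable with a separating dual, it holds if and only if the closure of the unit ball of $W$ in its Banach envelope is contained in $W$. For these spaces the same condition characterizes the $C^1$ inverse function theorem. In particular, for $0<p<1$, the rule holds for $W=\ell_p$, $H^p$ and also $L_p$ when the kernel is complemented, and can fail otherwise. For $W=c_0(\ell_p)$ it can fail with a complemented kernel of dimension one.
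\end{abstract}
\maketitle

{\bf 2020 Mathematics Subject Classification:} 90C48, 49K27, 46A16, 47J07.

\section{Introduction}\label{S1}

We are interested in the spaces in which an equality constraint admits a Lagrange multiplier. Let $E$ and $W$ be real topological vector spaces, let $\Omega\subset E$ be open, and let $f_0,\dots,f_m:\Omega\to\R$ and $h:\Omega\to W$, where $m\ge0$. We study the problem
\begin{equation*}
(\mathcal{H})
\left\{
\begin{array}{l}
\max f_0\\
x\in\Omega\\
f_i(x)\ge0,\quad i=1,\dots,m\\
h(x)=0.
\end{array}
\right.
\end{equation*}
The optimality conditions use the lower Dini-derivative and its modified version,
\begin{align*}
D^-f(x)(u)&=\liminf_{t\to0^+}\frac{f(x+tu)-f(x)}{t},\\
D^-_Mf(x)(u)&=\inf_{v\in E}\{D^-f(x)(u+v)-D^-f(x)(v)\}.
\end{align*}

Without the constraint $h(x)=0$, Bachir and Lyu obtain a multiplier rule in every topological vector space \cite[Theorem 1]{BL}. With this constraint, they require $E$ and $W$ to be Banach spaces. The regular case of \cite[Theorem 3]{BL} concerns a solution $\hat x$ of $(\mathcal H)$ such that:
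\begin{itemize}
\item[$(a)$] $f_0,\dots,f_m$ are Lipschitz near $\hat x$;
\item[$(b)$] $h$ is Fr\'echet-differentiable near $\hat x$, its differential $d_Fh$ is continuous at $\hat x$, and $d_Fh(\hat x)$ is onto;
\item[$(c)$] $\Ker d_Fh(\hat x)$ is complemented in $E$.
\end{itemize}
It provides $\lambda^0,\dots,\lambda^m\in\R_+$ and $w^*\in W^*$ such that:
\begin{itemize}
\item[$(i)$] $(\lambda^0,\dots,\lambda^m,w^*)\ne0$;
\item[$(ii)$] $\lambda^if_i(\hat x)=0$ for $i=1,\dots,m$;
\item[$(iii)$] $\sum_{i=0}^m\lambda^iD^-_Mf_i(\hat x)(u)+\langle w^*,d_Fh(\hat x)(u)\rangle\le0$ for all $u\in E$.
\end{itemize}

These assumptions make sense word for word in quasi-Banach spaces, that is, in complete Hausdorff topological vector spaces with a bounded neighborhood of $0$. Since inequality constraints need no local convexity, it is natural to ask how much of it an equality constraint needs.

\begin{definition}
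A quasi-Banach space $W$ has the property $(MR)$ if multipliers satisfying $(i)$--$(iii)$ exist for every quasi-Banach space $E$, every problem $(\mathcal H)$ and every solution $\hat x$ satisfying $(a)$ and $(b)$. It has the property $(MR_c)$ if they exist whenever $(a)$, $(b)$ and $(c)$ are satisfied.
\end{definition}

The first main result describes $(MR)$ completely.

\begin{theorem}\label{thm1}
A quasi-Banach space $W$ has $(MR)$ if and only if it has a finite-dimensional subspace $N$ such that $W/N$ is locally convex.

If a $p$-Banach space $W$ has no such subspace and $0<r<p$, then there is a counterexample with $E=\ell_r(I)$, $m=0$, $f_0$ linear and continuous, and $h$ of class $C^1$. The set $I$ can be taken countable if $W$ is separable.
\end{theorem}

Thus the rule holds for some spaces which are not locally convex, such as Ribe's space \cite{Ri}. On the other hand, among the spaces whose dual separates points, only those isomorphic to a Banach space have $(MR)$ (Corollary \ref{cor1}).

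Between Banach spaces, assumption $(c)$ can be removed by the theorem of Lyusternik and Graves (see \cite{Gr,Io}). To apply that theorem, one derives strict differentiability from $(b)$ by the mean value inequality. This inequality fails in every quasi-Banach space which is not locally convex. The basic example is Rolewicz's curve $t\mapsto\mathbf 1_{[0,t]}$, whose derivative in $L_p$, $p<1$, is zero. We refer to \cite{Ka1,Ka2,AA1,AA2,AAW} for the calculus of curves in these spaces. The extensions that we know keep a locally convex target. Gl\"ockner's implicit function theorems \cite{Gl} allow parameters in an arbitrary topological vector space, for mappings with values in a Banach space. Bachir and Blot \cite{BB} treat inequality constraints in locally convex spaces, and return to Banach spaces for equality constraints. The lack of local convexity is usually regarded as an obstacle to the inverse function theorem (see for instance \cite{At}). We have found no earlier description of the quasi-Banach spaces in which this theorem or the multiplier rule holds.

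The second main result (Theorem \ref{thm2}) shows that assumption $(c)$ matters outside Banach spaces. A separable quasi-Banach space $W$ with a separating dual has $(MR_c)$ if and only if the closure of its unit ball in the Banach envelope lies in $W$, and if and only if the $C^1$ inverse function theorem holds in $W$. We do not characterize $(MR_c)$ for the remaining spaces, but we settle the case of $L_p$ in Theorem \ref{thm3}. For $0<p<1$, the results give the following table.
\begin{center}
\begin{tabular}{l|c|c}
$W$ & $(MR)$ & $(MR_c)$\\ \hline
Banach spaces, Ribe's space & yes & yes\\
$\ell_p$, $H^p$, $L_p$ & no & yes\\
$c_0(\ell_p)$ & no & no
\end{tabular}
\end{center}

Several ideas in the proofs are borrowed. The positive part of Theorem \ref{thm1} combines the iteration of Graves \cite{Gr} with Halkin's use of Brouwer's theorem \cite{Ha}. That of Theorem \ref{thm2} uses a device familiar from evolution equations: a contraction for a weak norm on a ball of a strong one. Curves with a small derivative and a large increment go back to Rolewicz and Kalton \cite{Ka1,Ka2}. Removing fixed points by pushing along a ray is due to Klee \cite{Kl}, and the use of an incomplete weaker norm in such constructions to Bessaga \cite{Be}.

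The plan is the following. Section \ref{S2} fixes the notation and reduces the multiplier rule to a tangency property. Section \ref{S3} contains five lemmas, followed by the proof of Theorem \ref{thm1}. Theorem \ref{thm2} is stated and proved in Section \ref{S4}. Section \ref{S5} deals with spaces whose dual is trivial.

\section{Quasi-Banach spaces: definitions, notations and first properties}\label{S2}

Let $0<p\le1$. A $p$-norm satisfies the axioms of a norm, with the triangle inequality replaced by $\|x+y\|^p\le\|x\|^p+\|y\|^p$. A $p$-Banach space is a $p$-normed space which is complete for the metric
\[
\Delta(x,y):=\|x-y\|^p.
\]
We write $\Delta(x,F)$ for the distance from $x$ to a set $F$ in this metric, and $B_W$ for the closed unit ball of $W$. By the Aoki--Rolewicz theorem, the topology of every quasi-Banach space is given by a $p$-norm for some $p$, and we always work with such a quasi-norm. A $p$-norm is an $r$-norm for every $r<p$. The open mapping theorem holds for quasi-Banach spaces. For these facts see \cite{KPR}.

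A real function $f$ is Lipschitz if $|f(x)-f(y)|\le L\|x-y\|$ for some $L$. The quasi-norm of an operator, Fr\'echet-differentiability and the class $C^1$ are defined as in normed spaces, and the chain rule holds.

The envelope seminorm of $W$ is
\[
\|w\|_c:=\inf\Big\{\sum_{j=1}^k\|v_j\|:\ k\ge1,\ w=\sum_{j=1}^kv_j\Big\}\le\|w\|.
\]
Every bounded operator $T$ satisfies $\|Tx\|_c\le\|T\|\,\|x\|_c$. The Banach envelope $\widehat W$ is the completion of the normed space associated with $\|\cdot\|_c$. By the Hahn--Banach theorem, $\|\cdot\|_c$ is a norm exactly when $W^*$ separates the points of $W$. We then say that $W$ has a separating dual, and regard $W$ as a subspace of $\widehat W$.

\begin{proposition}\label{mv}
Let $g$ be a mapping from an open subset of a quasi-Banach space into a quasi-Banach space $W$. If $g$ is Fr\'echet-differentiable with $\|d_Fg\|\le\varepsilon$ at each point of a segment $[x,y]$, then $\|g(y)-g(x)\|_c\le\varepsilon\|y-x\|_c$.
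\end{proposition}
\begin{proof}
The image in $\widehat W$ of the curve $t\mapsto g(x+t(y-x))$ is differentiable, with speed at most $\varepsilon\|y-x\|_c$. Apply the mean value inequality in the Banach space $\widehat W$.
\end{proof}

\begin{definition}
A quasi-Banach space $W$ with a separating dual is envelope-complete if the closure of $B_W$ in $\widehat W$ is contained in $W$. Equivalently, every bounded sequence of $W$ which is Cauchy for $\|\cdot\|_c$ converges for $\|\cdot\|_c$ to a point of $W$.
\end{definition}

\begin{example}\label{Ex}
Let $0<p<1$.

$1/.$ The envelope of $\ell_p$ is $\ell_1$. By Fatou's lemma, $\ell_p$ is envelope-complete.

$2/.$ The Hardy space $H^p$ of the disc, regarded as a real space, is not locally convex. Its envelope is the space of analytic functions which are integrable for the weight $(1-|z|)^{1/p-2}$ (see \cite{DRS,Sh}). Convergence in that space implies locally uniform convergence, which preserves the unit ball of $H^p$. Hence $H^p$ is envelope-complete.

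$3/.$ Let $c_0(\ell_p)$ be the space of null sequences of $\ell_p$, with the supremum quasi-norm. It is separable and has a separating dual. The vectors $b_n=2^{-n/p}(e_1+\dots+e_{2^n})$ of $\ell_p$ satisfy $\|b_n\|=1$ and $\|b_n\|_c=2^{n(1-1/p)}$. So the vectors $(b_1,\dots,b_n,0,\dots)$ form a bounded sequence which is Cauchy for $\|\cdot\|_c$. Its only possible limit is $(b_n)_{n\ge1}\notin c_0(\ell_p)$. Hence $c_0(\ell_p)$ is not envelope-complete.

$4/.$ Ribe \cite{Ri} constructed a quasi-Banach space which is not locally convex and whose quotient by a one-dimensional subspace is isomorphic to $\ell_1$.

$5/.$ The dual of $L_p=L_p[0,1]$ is $\{0\}$ (see \cite{KPR}), and so is its envelope.
\end{example}

The passage from tangent directions to multipliers needs neither local convexity nor assumption $(c)$.

\begin{proposition}\label{tan}
Let $E$ and $W$ be quasi-Banach spaces and let $\hat x$ be a solution of $(\mathcal H)$ satisfying $(a)$ and $(b)$. Suppose that
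\begin{equation}\label{T}
\lim_{t\to0^+}\frac1t\inf_{x\in h^{-1}(0)}\|\hat x+tu-x\|=0\qquad\text{for all }u\in\Ker d_Fh(\hat x).
\end{equation}
Then there are multipliers satisfying $(i)$--$(iii)$, with $(\lambda^0,\dots,\lambda^m)\ne0$.
\end{proposition}
\begin{proof}
Put $A=d_Fh(\hat x)$ and $\varphi_i=D^-_Mf_i(\hat x)$. If the $f_i$ are $L$-Lipschitz near $\hat x$, then the $D^-f_i(\hat x)$ are $L$-Lipschitz on $E$, so $|\varphi_i(u)|\le L\|u\|$. Moreover $\varphi_i\le D^-f_i(\hat x)$, and $\varphi_i$ is superlinear \cite[Proposition 1]{BL}. Let $J=\{0\}\cup\{i\ge1:f_i(\hat x)=0\}$.

Suppose that some $u\in\Ker A$ satisfies $\varphi_i(u)>0$ for all $i\in J$. By \eqref{T} there are points $x_t=\hat x+tu+o(t)$ with $h(x_t)=0$. By $(a)$,
\[
\liminf_{t\to0^+}\frac{f_i(x_t)-f_i(\hat x)}t=D^-f_i(\hat x)(u)>0\qquad(i\in J).
\]
The other $f_i$ stay positive near $\hat x$. For small $t$, the point $x_t$ is then feasible and $f_0(x_t)>f_0(\hat x)$, which is impossible.

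Therefore the open convex set
\[
\{y\in\R^J:\ \exists u\in\Ker A,\ \forall i\in J,\ y_i<\varphi_i(u)\}
\]
does not contain $0$. Separating it from $0$ gives numbers $\lambda^i$, $i\in J$, not all zero, with $\sum\lambda^iy_i\le0$ on this set. It follows that $\lambda^i\ge0$ and that $\varphi:=\sum_{i\in J}\lambda^i\varphi_i\le0$ on $\Ker A$. Put $\lambda^i=0$ for $i\notin J$.

By the algebraic Hahn--Banach theorem, the zero functional on $\Ker A$ extends to a linear functional $\ell\le-\varphi$ on $E$. The bound on the $\varphi_i$ shows that $\ell$ is continuous. Since $A$ is open, $\ell=w^*\circ A$ for some $w^*\in W^*$. This gives $(iii)$.
\end{proof}

\section{Equality constraint with an arbitrary kernel}\label{S3}

The first lemma gives the positive part of Theorem \ref{thm1}. The other four prepare the counterexample.

\begin{lemma}\label{pos}
Let $E$ and $W$ be quasi-Banach spaces, and suppose that $W/N$ is locally convex for some finite-dimensional subspace $N$. If $h(\hat x)=0$ and $(b)$ holds, then \eqref{T} holds.
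\end{lemma}
\begin{proof}
We may assume that $\hat x=0$ and that $E$ and $W$ are both $p$-normed. Put $A=d_Fh(0)$. The space $Y=W/N$ is complete, locally bounded and locally convex, so we can equip it with an equivalent complete norm. Let $Q:W\to Y$ be the quotient map. Choose a linear map $R:N\to E$ with $ARa=a$ for all $a\in N$. Let $K$ be a compact cube centered at $0$ which is a neighborhood of $0$ in $N$. We write $\|\cdot\|_\infty$ for the supremum over $K$.

\medskip
{\bf Claim.} There is $C>0$ such that, for every continuous $y:K\to Y$, some continuous $v:K\to E$ satisfies
\[
\|v\|_\infty\le C\|y\|_\infty,\qquad\|QAv-y\|_\infty\le\tfrac14\|y\|_\infty.
\]

\begin{proof}[Proof of the claim]
By the open mapping theorem, there is $C_0>0$ such that each $z\in Y$ has a preimage under $QA$ of quasi-norm at most $C_0\|z\|$. Assume $y\neq0$, and triangulate $K$ so finely that the oscillation of $y$ on each simplex is at most $\frac14\|y\|_\infty$. At each vertex $a$, let $v(a)$ be such a preimage of $y(a)$. Extend $v$ affinely to each simplex. The second inequality follows from the convexity of the norm of $Y$. Each value of $v$ is a convex combination of at most $1+\dim N$ values at vertices. So the first inequality holds with $C=(1+\dim N)^{1/p}C_0$.
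\end{proof}

Choose $\varrho>0$ such that $h$ is differentiable and $\|Q\circ d_Fh-QA\|\le1/(4C)$ on $2^{1/p}\varrho B_E$. This ball contains every segment with endpoints in $\varrho B_E$. The mean value inequality in $Y$ gives
\begin{equation}\label{strict}
\|Qh(x)-Qh(x')-QA(x-x')\|\le\frac{\|x-x'\|}{4C}\qquad(x,x'\in\varrho B_E).
\end{equation}

Fix $u\in\Ker A$ and $\theta>0$. For small $t>0$, define $x_0:K\to E$ by $x_0(a)=t(u+\theta Ra)$. Since $QAx_0=0$, we have $\beta_t:=\|Qh\circ x_0\|_\infty=o(t)$. Put $C_1=C(1-2^{-p})^{-1/p}$, and take $t$ so small that $\|x_0\|_\infty^p+(C_1\beta_t)^p\le\varrho^p$.

Given $x_n$, apply the claim to $y_n=Qh\circ x_n$ to obtain $v_n$, and set $x_{n+1}=x_n-v_n$. We check by induction that $x_n(K)\subset\varrho B_E$ and $\|y_n\|_\infty\le2^{-n}\beta_t$. If this holds up to $n$, then
\[
\|x_{n+1}-x_0\|_\infty^p\le\sum_{j=0}^n(C2^{-j}\beta_t)^p\le(C_1\beta_t)^p,
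\]
so $x_{n+1}(K)\subset\varrho B_E$. By \eqref{strict},
\[
\|y_{n+1}\|_\infty\le\|y_n-QAv_n\|_\infty+\frac{\|v_n\|_\infty}{4C}\le\frac12\|y_n\|_\infty.
\]
Hence $(x_n)$ converges uniformly to a continuous map $x^t:K\to\varrho B_E$, with $Qh\circ x^t=0$ and $\|x^t-x_0\|_\infty=o(t)$.

Thus $h(x^t(a))\in N$, and $h(x^t(a))=t\theta a+o(t)$ uniformly in $a\in K$. For small $t$, the continuous map $a\mapsto a-h(x^t(a))/(t\theta)$ therefore sends $K$ into $K$. By Brouwer's theorem it has a fixed point $a_t$, and $h(x^t(a_t))=0$. Finally,
\[
\limsup_{t\to0^+}\frac{\|x^t(a_t)-tu\|}{t}\le\theta\max_{a\in K}\|Ra\|.
\]
Since $\theta$ is arbitrary, \eqref{T} follows.
\end{proof}

\begin{definition}
A slow curve in $W$ is a bounded $C^1$ map $\Gamma:(0,1]\to W$ such that $\|\Gamma'(t)\|\le1$ for all $t$.
\end{definition}

In a Banach space a slow curve has a limit at $0$. The next two lemmas produce slow curves which have none.

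\begin{lemma}\label{slow}
Let $W$ be a $p$-Banach space and $\varepsilon>0$. Let $(z_n)_{n\ge0}$ be a sequence in $B_W$ with $\|z_{n+1}-z_n\|_c<2^{-n-2}$. Then there is a slow curve $\Gamma$ such that $\Gamma(2^{-n})=z_n$ and
\[
\Delta(\Gamma(t),[z_n,z_{n+1}])\le\varepsilon\qquad\text{for }t\in T_n:=[2^{-n-1},2^{-n}].
\]
\end{lemma}
\begin{proof}
Fix $n$. If $z_n=z_{n+1}$, take $\Gamma$ constant on $T_n$. Otherwise write $z_n-z_{n+1}=v_1+\dots+v_k$, with $v_j\ne0$ and $L:=\sum\|v_j\|<2^{-n-2}$. Consider the polygonal line starting at $z_{n+1}$ whose edges are $v_1/M,\dots,v_k/M$, this list being repeated $M$ times. It ends at $z_n$, and it returns to $[z_n,z_{n+1}]$ after each repetition. So all its points are within $\Delta$-distance $M^{-p}\sum\|v_j\|^p$ of this segment. This is at most $\varepsilon$ for large $M$.

Divide $T_n$ into consecutive intervals, giving the time $2^{-n-1}\|v_j\|/(ML)$ to each edge $v_j/M$. Run through each edge using a rescaled copy of a smooth nondecreasing map of $[0,1]$ onto itself which is constant near both ends and has derivative at most $2$. The speed is at most $2^{n+2}L<1$. The pieces fit together into a $C^1$ curve, and $\|\Gamma(t)\|^p\le2+\varepsilon$ for all $t$.
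\end{proof}

\begin{lemma}\label{escape}
Let $W$ be a $p$-Banach space such that $W/N$ is not locally convex for any finite-dimensional subspace $N$. Then there are a slow curve $\Gamma$ and $c>0$ with the following property: for every finite-dimensional subspace $F\subset W$, one has $\Delta(\Gamma(t),F)\ge c$ for all sufficiently small $t$.
\end{lemma}
\begin{proof}
We use twice the following observation.
\begin{itemize}
\item[$(*)$] Let $(y_n)$ be bounded, with $\Delta(y_n,y_k)\ge\beta>0$ for $n\ne k$, and let $\dim F<\infty$. Then $\Delta(y_n,F)\ge\beta/3$ for all large $n$.
\end{itemize}
Otherwise infinitely many $y_n$ would be at distance less than $\beta/3$ from points $y'_n\in F$. These points are bounded in $F$, so two of them are at distance less than $\beta/3$. This contradicts the separation of the $y_n$.

We first find a bounded sequence $(z_n)$ with $\|z_n\|_c\to0$ and with no convergent subsequence. Consider the closed subspace $N_0=\{w:\|w\|_c=0\}$. If $\dim N_0=\infty$, its unit ball is not compact, and we take the sequence in this ball. If $\dim N_0<\infty$, then $W/N_0$ is not locally convex. So its quasi-norm is not equivalent to the smaller norm induced by $\|\cdot\|_c$. This gives $z_n$ with $\Delta(z_n,N_0)=1$, $\|z_n\|\le2$ and $\|z_n\|_c\to0$. A cluster point would belong to $N_0$, so there is none.

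Since $W$ is complete, the sequence is not totally bounded. After scaling and extracting, we may assume that $z_n\in B_W$ and $\Delta(z_n,z_k)\ge3a$ for $n\ne k$, where $0<a\le1$. By $(*)$, a further extraction gives
\[
\|z_n\|_c<2^{-n-3},\qquad\Delta(z_{n+1},F_n)\ge a,\qquad\text{where }F_n:=\spn\{z_0,\dots,z_n\}.
\]
Let $n\ge1$ and $y=z_n+\tau(z_{n+1}-z_n)$, with $0\le\tau\le1$. Then
\[
\Delta(y,F_{n-1})\ge\Delta(y,F_n)\ge\tau^pa
\qquad\text{and}\qquad
\Delta(y,F_{n-1})\ge a-2\tau^p.
\]
Using the first bound if $\tau^p\ge a/3$ and the second one otherwise, we get $\Delta(y,F_{n-1})\ge a^2/3$.

Let $\Gamma$ be given by Lemma \ref{slow} with $\varepsilon=a^2/9$. If $k\le n-2$, then $[z_k,z_{k+1}]\subset F_{n-1}$. Hence
\[
\Delta(\Gamma(t),\Gamma(t'))\ge a^2/9\qquad(t\in T_n,\ t'\in T_k).
\]
So every sequence $t_j\to0$ has a subsequence along which $(\Gamma(t_j))$ satisfies the hypothesis of $(*)$ with $\beta=a^2/9$. The conclusion follows with $c=a^2/27$.
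\end{proof}

The next lemma uses the classical multilinear extension of a set function.

\begin{lemma}\label{pi}
Let $0<r\le1$. Let $\mu$ be a function from the finite subsets of a set $I$ into $(0,1]$ which is nonincreasing for inclusion. Then there is a $C^1$ function $\pi:\ell_r(I)\to(0,1]$ such that, for all $x$,
\[
\|d_F\pi(x)\|\le3\qquad\text{and}\qquad\pi(x)\le\mu(\{i:|x_i|\ge1\}).
\]
\end{lemma}
\begin{proof}
Take a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $[-\frac12,\frac12]$, $\chi=1$ outside $(-1,1)$ and $|\chi'|\le3$. Put
\[
\pi(x)=\sum_{S\subset I\text{ finite}}\mu(S)\prod_{i\in S}\chi(x_i)\prod_{i\notin S}(1-\chi(x_i)).
\]
If $\|y-x\|<\frac14$, then $\chi(y_i)=0$ outside the finite set $\{i:|x_i|\ge\frac14\}$. So $\pi$ is locally a smooth function of finitely many coordinates.

The weights of the numbers $\mu(S)$ are nonnegative and have sum $1$. Every $S$ with a nonzero weight contains $\{i:|x_i|\ge1\}$. This gives the bounds on $\pi$. The partial derivative $\partial_i\pi(x)$ is $\chi'(x_i)$ times an average of the numbers $\mu(S\cup\{i\})-\mu(S)$, $i\notin S$. Hence $|d_F\pi(x)(v)|\le3\sum|v_i|\le3\|v\|$.
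\end{proof}

All our counterexamples have the following form. We equip a product $X\times\R$ with the quasi-norm $\max(\|x\|,|s|)$.

\begin{lemma}\label{model}
Let $A:X\to W$ be a bounded surjective operator between quasi-Banach spaces. Let $0<\delta\le1$ and
\[
\Omega=\{(x,s)\in X\times\R:\|x\|<1,\ |s|<\delta\},\qquad\Omega'=\{(x,s)\in\Omega:s\ne0\}.
\]
\begin{itemize}
\item[$(1)$] Let $g:\Omega\to W$ be $C^1$, with $g(0)=0$, $d_Fg(0)=0$, and $g(x,s)\ne Ax$ on $\Omega'$. Put $m=0$, $f_0(x,s)=s$ and $h(x,s)=Ax-g(x,s)$. Then $0$ is a solution of $(\mathcal H)$ which satisfies $(a)$ and $(b)$ and has no multipliers.
\item[$(2)$] Let $G:\Omega'\to W$ be $C^1$, with $G$ and $s\,d_FG$ bounded. Then $g=s^2G$, extended by $g(x,0)=0$, is $C^1$ on $\Omega$, and $d_Fg(0)=0$.
\item[$(3)$] Let $\Gamma$ be a slow curve, let $\pi:X\to(0,1]$ be $C^1$ with a bounded differential, and let $k\ge2$ be an even integer. Then $G(x,s)=\Gamma(s^k\pi(x/s^k))$ satisfies the hypotheses of $(2)$.
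\end{itemize}
\end{lemma}
\begin{proof}
$(1)$ Every feasible point has $s=0$, so $0$ is a solution. We have $d_Fh(0)(v,\sigma)=Av$. Condition $(iii)$ reads $\lambda^0\sigma+\langle w^*,Av\rangle\le0$ for all $(v,\sigma)$. It forces $\lambda^0=0$ and $w^*=0$.

$(2)$ On $\Omega'$ we have $\|g\|\le Cs^2$ and $\|d_Fg\|\le C|s|$ for some constant $C$. The first bound shows that $g$ has differential $0$ at each point $(x,0)$. The second one shows that $d_Fg$ is continuous there.

$(3)$ The function $\rho(x,s)=s^k\pi(x/s^k)$ is $C^1$ from $\Omega'$ into $(0,1)$, and
\[
d_F\rho(x,s)(v,\sigma)=d_F\pi(x/s^k)\Big(v-\frac{k\sigma}{s}x\Big)+k\sigma s^{k-1}\pi(x/s^k).
\]
So $s\,d_F\rho$ is bounded on $\Omega'$, and $d_FG=\Gamma'(\rho)\,d_F\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
If $W/N$ is locally convex for some finite-dimensional $N$, then $W$ has $(MR)$ by Lemma \ref{pos} and Proposition \ref{tan}.

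Suppose that $W$ is a $p$-Banach space with no such subspace, and let $0<r<p$. Let $(w_i)_{i\in I}$ be a dense family in $B_W$, countable if $W$ is separable. Define
\[
A:X=\ell_r(I)\to W,\qquad Ax=\sum_{i\in I}x_iw_i.
\]
This operator is bounded, since $\|Ax\|^p\le\sum|x_i|^p\le\|x\|^p$. It is onto, since successive approximations write each $w\in B_W$ as $\sum_{n\ge0}2^{-n}w_{i_n}$. For a finite set $S\subset I$, put $F_S=\spn\{w_i:i\in S\}$. If $\|x\|<1$, $\eta>0$ and $S=\{i:|x_i|\ge\eta\}$, then
\begin{equation}\label{tail}
\Delta(Ax,F_S)\le\sum_{i\notin S}|x_i|^p\le\eta^{p-r}\sum_{i\in I}|x_i|^r\le\eta^{p-r}.
\end{equation}

Let $\Gamma$ and $c$ be given by Lemma \ref{escape}, and put
\[
\mu(S)=\sup\{\tau\in(0,1]:\ \Delta(\Gamma(t),F_S)\ge c\text{ for all }t\in(0,\tau)\}.
\]
This function is positive and nonincreasing, so Lemma \ref{pi} provides a function $\pi$. Choose an even integer $k$ with $k(p-r)>2p$, and then $\delta\in(0,1)$ with $\delta^{k(p-r)-2p}<c$. Define
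\[
g(x,s)=s^2\,\Gamma\big(s^k\pi(x/s^k)\big)\quad\text{on }\Omega',\qquad g(x,0)=0.
\]
By parts $(2)$ and $(3)$ of Lemma \ref{model}, $g$ is $C^1$ and $d_Fg(0)=0$.

Let $(x,s)\in\Omega'$ and $S=\{i:|x_i|\ge s^k\}$. Then $s^k\pi(x/s^k)<\mu(S)$. The definition of $\mu$ and \eqref{tail} give
\[
\Delta(g(x,s),F_S)\ge c|s|^{2p}>|s|^{k(p-r)}\ge\Delta(Ax,F_S).
\]
Hence $g(x,s)\ne Ax$, and part $(1)$ of Lemma \ref{model} gives the counterexample. As $I$ is infinite, $X\times\R$ is isomorphic to $\ell_r(I)$.
\end{proof}

\begin{corollary}\label{cor1}
A quasi-Banach space with a separating dual has $(MR)$ if and only if it is isomorphic to a Banach space.
\end{corollary}
\begin{proof}
In such a space $W$, every finite-dimensional subspace $N$ is complemented. So $W$ is isomorphic to $N\times(W/N)$, and $W$ is locally convex if and only if $W/N$ is.
\end{proof}

\section{Equality constraint with a complemented kernel}\label{S4}

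We now restore assumption $(c)$. We say that \emph{the inverse function theorem holds in $W$} if the following is true: whenever a $C^1$ map from an open subset of $W$ into $W$ has an invertible differential at a point, it is a $C^1$-diffeomorphism from an open neighborhood of this point onto an open set.

\begin{theorem}\label{thm2}
Let $W$ be a quasi-Banach space with a separating dual. Consider the assertions:
\begin{itemize}
\item[$(\alpha)$] $W$ is envelope-complete;
\item[$(\beta)$] $W$ has $(MR_c)$;
\item[$(\gamma)$] the inverse function theorem holds in $W$.
\end{itemize}
Then $(\alpha)$ implies $(\beta)$ and $(\gamma)$. If $W$ is separable, the three assertions are equivalent. In that case, if $(\alpha)$ fails, there is a counterexample to $(\beta)$ with $E=W\times\R$, $m=0$, $f_0$ linear and continuous, $h$ of class $C^1$ and $\Ker d_Fh(\hat x)=\{0\}\times\R$.
\end{theorem}

The positive part rests on two lemmas. We include $L_p$ in them for use in Section \ref{S5}.

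\begin{lemma}\label{fix}
Let $W$ be either an envelope-complete $p$-Banach space or $L_p$, $0<p<1$. There is $C\ge1$ with the following property. Let $\varrho>0$, and let $g$ be a $W$-valued map which is Fr\'echet-differentiable with $\|d_Fg\|\le\frac12$ at each point of $C\varrho B_W$. Then:
\begin{itemize}
\item[$(1)$] $w\mapsto w-g(w)$ is injective on $\varrho B_W$;
\item[$(2)$] if $g(C\varrho B_W)\subset\varrho B_W$, then $g$ has a fixed point in $\varrho B_W$.
\end{itemize}
\end{lemma}
\begin{proof}
{\it Case 1: $W$ is envelope-complete.} Let $D\subset W$ be the closure of $B_W$ in $\widehat W$. We first show that $D$ is bounded in $W$. Like $B_W$, the set $D$ is stable under the combinations $ax+by$ with $|a|^p+|b|^p\le1$. So its gauge $\|\cdot\|_D$ is a $p$-norm on $W$, and $\|\cdot\|_c\le\|\cdot\|_D\le\|\cdot\|$.

A Cauchy sequence $(x_n)$ for $\|\cdot\|_D$ has a limit $x$ in $\widehat W$. For each $\varepsilon>0$, the set $\varepsilon D$ is closed in $\widehat W$, so $x_n-x\in\varepsilon D$ for large $n$. Thus $x\in W$, and $\|\cdot\|_D$ is complete. By the open mapping theorem, $D\subset C_0B_W$ for some $C_0\ge1$.

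Put $C=2^{1/p}C_0$. Every segment with endpoints in $\varrho D$ lies in $C\varrho B_W$. By Proposition \ref{mv},
\[
\|g(x)-g(y)\|_c\le\tfrac12\|x-y\|_c\qquad(x,y\in\varrho D).
\]
This gives $(1)$. Under the hypothesis of $(2)$, we have $g(\varrho D)\subset\varrho B_W\subset\varrho D$. Since $\varrho D$ is complete for $\|\cdot\|_c$, the contraction principle gives $(2)$.

{\it Case 2: $W=L_p$.} Put $C=2^{1/p}$. Let $x,y\in\varrho B_W$ and $L=\Delta(x,y)$. For $0\le\tau\le L$, let $a(\tau)$ be the least $a\in[0,1]$ with $\int_0^a|y-x|^p=\tau$, and put
\[
z(\tau)=x+(y-x)\mathbf 1_{[0,a(\tau)]}.
\]
This curve joins $x$ to $y$ inside $C\varrho B_W$, and $\Delta(z(\tau),z(\tau'))=|\tau-\tau'|$. By the differentiability of $g$ at $z(\tau)$,
\[
\Delta\big(g(z(\tau')),g(z(\tau))\big)\le(2^{-p}+o(1))\,|\tau'-\tau|\qquad\text{as }\tau'\to\tau.
\]
So the continuous function $\tau\mapsto\Delta(g(z(\tau)),g(x))$ has upper right Dini-derivative at most $2^{-p}$ on $[0,L)$. Its value at $L$ is therefore at most $2^{-p}L$, that is, $\|g(y)-g(x)\|\le\frac12\|y-x\|$. This gives $(1)$, and the contraction principle on $\varrho B_W$ gives $(2)$.
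\end{proof}

\begin{lemma}\label{inv}
A space $W$ as in Lemma \ref{fix} has $(MR_c)$, and the inverse function theorem holds in $W$.
\end{lemma}
\begin{proof}
Let $\hat x$ be a solution of $(\mathcal H)$ satisfying $(a)$, $(b)$ and $(c)$, and put $A=d_Fh(\hat x)$. By $(c)$ and the open mapping theorem, $A$ has a bounded linear right inverse $R$. Fix $u\in\Ker A$ and $\theta>0$, and put
\[
g_t(w)=w-h(\hat x+tu+Rw)=A(tu+Rw)-h(\hat x+tu+Rw).
\]
As $t\to0^+$, we have $g_t=o(t)$ and $d_Fg_t\to0$ uniformly on $C\theta tB_W$. For small $t$, Lemma \ref{fix} with $\varrho=\theta t$ gives $w$ such that $\|w\|\le\theta t$ and $h(\hat x+tu+Rw)=0$. As $\theta$ is arbitrary, \eqref{T} holds, and Proposition \ref{tan} gives the multipliers.

Now let $H$ be a $C^1$ map with an invertible differential at some point. After affine changes of variables, this point is $0$ and $d_FH(0)=\mathrm{Id}$. Apply part $(1)$ of Lemma \ref{fix} to $\mathrm{Id}-H$. We get an open ball $V$ centered at $0$ on which $H$ is injective and $\|\mathrm{Id}-d_FH\|\le\frac12$. By the Neumann series, $d_FH(x)$ is invertible for $x\in V$, and its inverse depends continuously on $x$.

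Fix $x\in V$ and put $T=d_FH(x)^{-1}$. For small $y\ne0$, put $\varrho=2^{1/p}\|Ty\|$ and
\[
g(w)=w-T\big(H(x+w)-H(x)-y\big).
\]
As $y\to0$, we have $g=Ty+o(\varrho)$ and $d_Fg\to0$ uniformly on $C\varrho B_W$. So for small $y$ there is a fixed point $w\in\varrho B_W$. It satisfies $x+w\in V$, $H(x+w)=H(x)+y$ and $w=Ty+o(\|y\|)$. Hence $H(V)$ is open, and the inverse of $H_{|V}$ has differential $T$ at $H(x)$. This inverse is then continuous, and therefore $C^1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Lemma \ref{inv}, $(\alpha)$ implies $(\beta)$ and $(\gamma)$. Suppose that $W$ is separable and that $(\alpha)$ fails. Choose $\xi\in\widehat W\setminus W$ and $z_n\in B_W$ with $\|z_n-\xi\|_c<2^{-n-3}$. Lemma \ref{slow} gives a slow curve with $\Gamma(2^{-n})=z_n$. This curve is $1$-Lipschitz in $\widehat W$, so
\begin{equation}\label{near}
\|\Gamma(t)-\xi\|_c\le t\qquad(0<t\le1).
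\end{equation}

As $\widehat W$ is separable, there are functionals $\xi_j^*$, $j\ge1$, in the unit ball of its dual which separate its points. Put $\psi(\tau)=\tau^2/(1+\tau^2)$ and
\[
\pi(x)=\sum_{j\ge1}2^{-j}\psi(\langle\xi_j^*,x-\xi\rangle)\qquad(x\in W).
\]
Since $\psi'$ and $\psi''$ are bounded, $\pi$ is $C^1$ with a bounded differential. Since $\xi\notin W$ and $\psi(\tau)\le\min(1,|\tau|)$, we have
\begin{equation}\label{pib}
0<\pi(x)\le\min(1,\|x-\xi\|_c)\qquad(x\in W).
\end{equation}

We apply Lemma \ref{model} with $X=W$, $A=\mathrm{Id}$, $\delta=1$ and $k=2$, so that
\[
h(x,s)=x-s^2\,\Gamma\big(s^2\pi(x/s^2)\big)\quad\text{on }\Omega',\qquad h(x,0)=x.
\]
Suppose that $h(x,s)=0$ with $0<|s|<1$, and put $y=x/s^2$. Then $y=\Gamma(s^2\pi(y))$. By \eqref{pib} and \eqref{near},
\[
0<\pi(y)\le\|y-\xi\|_c\le s^2\pi(y),
\]
which is impossible. So part $(1)$ of Lemma \ref{model} applies. The kernel of $d_Fh(0)$ is $\{0\}\times\R$, which is complemented. Hence $(\beta)$ fails.

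Finally, $W$ has a nonzero continuous functional, so it is isomorphic to $W_0\times\R$ for a closed hyperplane $W_0$. The space $W_0$ is separable and has a separating dual. It is not envelope-complete, since otherwise $W_0\times\R$ would be. Let $h$ be the map constructed above for $W_0$. Then $H(x,s)=(h(x,s),s)$ is $C^1$ near $0$ in $W_0\times\R$, with $H(0)=0$ and $d_FH(0)=\mathrm{Id}$. Its range contains no point $(0,s)$ with $s\ne0$. Hence $(\gamma)$ fails.
\end{proof}

Combining Theorem \ref{thm2} with Corollary \ref{cor1} and Examples \ref{Ex}, we obtain the following.

\begin{corollary}\label{cor2}
Let $0<p<1$. The spaces $\ell_p$ and $H^p$ have $(MR_c)$ and satisfy the inverse function theorem, but they do not have $(MR)$. The space $c_0(\ell_p)$ has none of these three properties.
\end{corollary}

\begin{remark}
The condition $r<p$ in Theorem \ref{thm1} cannot be replaced by $r\le p$. Indeed, a bounded operator from a $p$-Banach space onto $\ell_p$ has a bounded linear right inverse, obtained by lifting the unit vectors to a bounded sequence. So $(c)$ is automatic when $W=\ell_p$ and $E$ is $p$-Banach, and multipliers exist by Corollary \ref{cor2}.
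\end{remark}

\begin{remark}
In \cite[Theorem 3]{BL}, the range $M$ of $d_Fh(\hat x)$ may also be a proper closed subspace. This case extends to the spaces with $(MR)$. If $N$ is as in Theorem \ref{thm1}, then either $W/(M+N)$ is a nonzero locally convex space or $W/M$ is finite-dimensional. So some $w^*\ne0$ vanishes on $M$, and one takes all $\lambda^i=0$.

It does not extend to $\ell_p$, $p<1$, even under $(c)$. Let $M$ be the kernel of a bounded operator from $\ell_p$ onto $L_p$, and let $z\in\ell_p\setminus M$. On $E=M\times\R$, take $f_0(x,s)=s$ and $h(x,s)=x+s^2z$. The only feasible point is $0$. Condition $(iii)$ forces $\lambda^0=0$ and $w^*_{|M}=0$, whence $w^*=0$. This is why $(b)$ requires surjectivity.
\end{remark}

\section{Equality constraint in a space with trivial dual}\label{S5}

For $L_p$, the rule without $(c)$ fails even for a mapping whose differential is constant. So no assumption on the regularity of $d_Fh$ can replace $(c)$.

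\begin{theorem}\label{thm3}
Let $0<r<p<1$. The space $L_p$ has $(MR_c)$, and the inverse function theorem holds in $L_p$. However, there is a counterexample to $(MR)$ with $W=L_p$, $E=\ell_r$, $m=0$, $f_0$ linear and continuous, and $d_Fh$ constant on $\Omega$.
\end{theorem}
\begin{proof}
The first assertion is contained in Lemma \ref{inv}. For the second one, we use the isometric copy $W=L_p([0,1]^2)$. Let $A:\ell_r\to W$ and $F_S$ be as in the proof of Theorem \ref{thm1}. For $0<t\le\frac12$, put $Z_t=[t,2t]\times[0,1]$. Let $\mu(S)$ be the supremum of the $\tau\in(0,\frac12]$ such that
\[
\int_{Z_t}|f|^p\le\frac12\|f\|^p\qquad\text{for all }f\in F_S,\ t\in(0,\tau).
\]
Such $\tau$ exist, because the unit sphere of $F_S$ is compact and the measure of $Z_t$ tends to $0$. The function $\mu$ is nonincreasing. If $t<\mu(S)$ and $y\in W$ vanishes outside $Z_t$, then
\begin{equation}\label{far}
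\|y-f\|^p\ge\|y\|^p-\int_{Z_t}|f|^p+\int_{[0,1]^2\setminus Z_t}|f|^p\ge\|y\|^p\qquad(f\in F_S).
\end{equation}

Let $\pi$ be given by Lemma \ref{pi}, and let $k$ be an even integer with $k(p-r)\ge2$. Take $\delta=\frac12$ in Lemma \ref{model}. For $(x,s)\in\Omega'$, put $\rho=s^k\pi(x/s^k)\in(0,\frac12)$ and
\[
g(x,s)(\omega_1,\omega_2)=\omega_1^{-1/p}\,\mathbf 1_{[\rho,2\rho]}(\omega_1)\,\mathbf 1_{[0,|s|]}(\omega_2).
\]
Put also $g(x,0)=0$. Then $\|g(x,s)\|^p=|s|\log2$. As $1/p>1$, the map $g$ has differential $0$ at each point $(x,0)$. Near a point of $\Omega'$, the function $\rho$ is Lipschitz and bounded away from $0$, so
\[
\|g(x,s)-g(x',s')\|^p\le C\max(\|x-x'\|,|s-s'|)
\]
for some local constant $C$. Hence $d_Fg=0$ on the whole of $\Omega$.

Let $(x,s)\in\Omega'$ and $S=\{i:|x_i|\ge s^k\}$. Then $\rho<\mu(S)$. By \eqref{far} and \eqref{tail},
\[
\Delta(g(x,s),F_S)\ge|s|\log2>s^2\ge\Delta(Ax,F_S).
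\]
So $g(x,s)\ne Ax$, and part $(1)$ of Lemma \ref{model} applies. The differential of $h$ is $(v,\sigma)\mapsto Av$ at every point.
\end{proof}

\begin{remark}
Without a separating dual, the envelope no longer decides whether $(MR_c)$ holds. Here is a separable space which has a trivial dual, like $L_p$, but fails $(MR_c)$.

Let $1>q_1>q_2>\dots>\frac12$. Let $W$ be the space of sequences $x=(x_n)$ with $x_n\in L_{q_n}$ and $\|x_n\|\to0$, under the supremum quasi-norm. It is a separable $\frac12$-Banach space. Its dual is trivial, because the finitely supported sequences are dense. For $s\ne0$, put
\[
\theta_n(x,s)=\min\big(1,\max(0,\,2\|x_n/s^2\|^{q_n}-1)\big),\qquad
G=(\mathbf 1_{[0,1]},\mathbf 1_{[0,\theta_1]},\mathbf 1_{[0,\theta_2]},\dots).
\]
Near each point, all but finitely many $\theta_n$ vanish identically. So $G$ takes its values in $B_W$. The function $\theta_n$ is locally H\"older of exponent $q_n$. Hence the coordinate of index $n+1$ of $G$ is locally H\"older of exponent $q_n/q_{n+1}>1$, and $d_FG=0$.

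The equation $x=s^2G(x,s)$ would give $x_n=s^2\mathbf 1_{[0,1]}$ for all $n$, by induction, and this sequence is not in $W$. By parts $(1)$ and $(2)$ of Lemma \ref{model} with $A=\mathrm{Id}$, the space $W$ fails $(MR_c)$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AA1} F. Albiac, J. L. Ansorena, \emph{On a problem posed by M. M. Popov}, Studia Math. 211 (2012), 247--258.

\bibitem{AA2} F. Albiac, J. L. Ansorena, \emph{Integration in quasi-Banach spaces and the fundamental theorem of calculus}, J. Funct. Anal. 264 (2013), 2059--2076.

\bibitem{AAW} F. Albiac, J. L. Ansorena, P. Wald, \emph{Differentiability of Lipschitz curves in $p$-Banach spaces}, arXiv:2609.26992.

\bibitem{At} N. Athmouni, M. Ben Abdallah, M. Damak, M. Ennaceur, A. Jadlaoui, L. Souden, \emph{Local Lie theory in quasi-Banach Lie algebras: convergence of the BCH series and geometric implications}, arXiv:2604.08265.

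\bibitem{BB} M. Bachir, J. Blot, \emph{Lagrange multipliers in locally convex spaces}, arXiv:2305.06736.

\bibitem{BL} M. Bachir, R. Lyu, \emph{Multiplier rules for Dini-derivatives in a topological vector space}, arXiv:2305.06765.

\bibitem{Be} C. Bessaga, \emph{Every infinite-dimensional Hilbert space is diffeomorphic with its unit sphere}, Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys. 14 (1966), 27--31.

\bibitem{DRS} P. L. Duren, B. W. Romberg, A. L. Shields, \emph{Linear functionals on $H^p$ spaces with $0<p<1$}, J. Reine Angew. Math. 238 (1969), 32--60.

\bibitem{Gl} H. Gl\"ockner, \emph{Implicit functions from topological vector spaces to Banach spaces}, Israel J. Math. 155 (2006), 205--252.

\bibitem{Gr} L. M. Graves, \emph{Some mapping theorems}, Duke Math. J. 17 (1950), 111--114.

\bibitem{Ha} H. Halkin, \emph{Implicit functions and optimization problems without continuous differentiability of the data}, SIAM J. Control 12 (1974), 229--236.

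\bibitem{Io} A. D. Ioffe, \emph{Metric regularity. Theory and applications -- a survey}, arXiv:1505.07920.

\bibitem{Ka1} N. J. Kalton, \emph{Curves with zero derivative in $F$-spaces}, Glasgow Math. J. 22 (1981), 19--29.

\bibitem{Ka2} N. J. Kalton, \emph{The existence of primitives for continuous functions in a quasi-Banach space}, Atti Sem. Mat. Fis. Univ. Modena 44 (1996), 113--117.

\bibitem{KPR} N. J. Kalton, N. T. Peck, J. W. Roberts, \emph{An $F$-space sampler}, London Math. Soc. Lecture Note Ser. 89, Cambridge University Press, 1984.

\bibitem{Kl} V. L. Klee, \emph{Some topological properties of convex sets}, Trans. Amer. Math. Soc. 78 (1955), 30--45.

\bibitem{Ri} M. Ribe, \emph{Examples for the nonlocally convex three space problem}, Proc. Amer. Math. Soc. 73 (1979), 351--355.

\bibitem{Sh} J. H. Shapiro, \emph{Mackey topologies, reproducing kernels, and diagonal maps on the Hardy and Bergman spaces}, Duke Math. J. 43 (1976), 187--202.

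\end{thebibliography}

\end{document}
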